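# ASYMPTOTICALLY PASS-OPTIMAL SPARSE APPROXIMATION OVER QUASI-INCOHERENT DICTIONARIES IN SMALL MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, to first order, how many times a small-memory algorithm must read a quasi-incoherent dictionary to compute an $m$-term approximation. The atoms arrive in worst-case order, and the Babel function satisfies $\mu_1(m)\le\beta$ for a fixed $\beta<\frac12$. We give an algorithm that holds $O(m)$ atoms and whose error is at most a constant times the optimal error plus $\varepsilon$ times the signal norm. As $\varepsilon\to0$, it uses at most

$$\min\left\{m,\ (1+o(1))\frac{\log(1/\varepsilon)}{\log(1/\rho)}\right\}\quad\text{passes, where}\quad \rho=\frac{\beta}{1+\sqrt{1-\beta^2}}.$$

We prove an asymptotically matching lower bound for all randomized algorithms with memory $o(N/(m^4\log N))$, where $N$ is the number of atoms. In particular, $m$ passes give a constant approximation factor, while $m-1$ passes give no finite factor. When $\beta>\frac12$ and $m$ is large, even halving the error requires the product of passes and memory to be nearly linear in $N/m$. The lower bounds use no unproved hypothesis.

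## 1. INTRODUCTION

A *dictionary* is a family of $N$ unit vectors $\varphi_\lambda$, called *atoms*, that spans $\mathbb R^d$. Given a signal $x$ and an integer $m\le N$, the *sparse approximation problem* asks for a combination of at most $m$ atoms that lies close to $x$. We write $a_{\rm opt}$ for a closest one and $\sigma=\|x-a_{\rm opt}\|$ for its error. Unmarked norms are Euclidean.

Greedy methods spend most of their effort comparing a residual with every atom. Many comparisons can share one pass through the dictionary, unless they depend on each other's results. The number of passes therefore measures how sequential the problem is. For an orthonormal basis, one pass is enough. Orthogonal Matching Pursuit (OMP) uses one pass for each atom it selects.

The *coherence* $\mu$ is the largest value of $|\langle\varphi_\lambda,\varphi_{\lambda'}\rangle|$ with $\lambda\ne\lambda'$. The *Babel function* is

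$$\mu_1(m)=\max_\lambda\ \max_{|S|\le m,\ \lambda\notin S}\ \sum_{\lambda'\in S}|\langle\varphi_\lambda,\varphi_{\lambda'}\rangle|\ \le\ \mu m .$$

Tropp, Gilbert, Muthukrishnan and Strauss [1], building on [2, 3], showed that if $\mu_1(m)\le\beta<\frac12$, a two-phase pursuit has error at most $\sqrt{1+2m\beta/(1-2\beta)^2}\,\sigma$. Its first phase is OMP, and its second phase selects all remaining atoms at once. When all switching points are tried together, it takes $m$ passes. It is natural to ask how much of the sequential phase could be replaced by batch selection, or by anything else.

Later work removed the dependence of the error factor on $m$. CoSaMP and Subspace Pursuit [4, 5] converge geometrically to error $O(\sigma)$ when $\beta$ is sufficiently small, and $\ell_1$ minimization is stable whenever $(2m-1)\mu<1$ [6]. Thresholding iterations also converge geometrically under coherence conditions [7, 8, 9]. The contraction factor proved in [9] is $(2m-1)\mu$. Momentum improves it to $1-\sqrt{1-(2m-1)\mu}$, but only after a delay that depends on the smallest nonzero coefficient. Faster convergence is obtained there in the final stage, on the identified support.

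The closest lower bounds that we know concern a class of thresholding iterations [10] or oracle methods for quadratic minimization [11, 12]. They do not cover an algorithm that sees every atom and may compute anything from it.

This article finds the optimal asymptotic rate per pass for every $\beta<\frac12$. It is the conjugate gradient rate for a spectrum in $[1-\beta,1+\beta]$, even though the support is unknown and the full Gram matrix may be singular. No assumption on the coefficients is needed. The lower bound combines the two-impulse example of [1], which is a relative of Nesterov's tridiagonal quadratic [12], with pointer chasing [13]. The latter is a standard source of streaming lower bounds [14, 15].

## 2. ALGORITHM AND ANALYSIS

### 2.1. Overall results

An *$r$-pass algorithm with memory $s$* knows $x$ and the numerical parameters of the problem, and it may use random bits freely. It reads the pairs $(\lambda,\varphi_\lambda)$ in a given order, $r$ times. Between arrivals it retains at most $s$ of the pairs and $s$ additional bits. Its computations are otherwise unrestricted. It returns at most $m$ indices with coefficients, which define an approximant $a$.

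For $0<\beta<\frac12$ and $0\le\varepsilon<1$, put

$$\rho=\frac{\beta}{1+\sqrt{1-\beta^2}},\qquad R=\frac{\log(1/\varepsilon)}{\log(1/\rho)},$$

with $R=\infty$ when $\varepsilon=0$. The letter $C$ denotes constants that depend only on $\beta$, and $c_0$ denotes positive absolute constants.

**Theorem 1** *Fix $0<\beta<\frac12$. There is a deterministic algorithm that, for every dictionary with $\mu_1(m)\le\beta$ and every signal $x$, returns an $m$-term approximant with*

$$\|x-a\|\le C\sigma+\varepsilon\|x\|$$

*after at most $\min\{m,\ R+C(1+R^{7/8})\}$ passes. It holds $O(m)$ atoms and $O(m)$ real coefficients, and it uses polynomially many arithmetic operations.*

Section 2.5 explains why this algorithm fits the model with $s=O(m^2)$.

For comparison, set $\beta=\mu m$. The two contraction factors of [9] are then roughly $2\beta$ and $1-\sqrt{1-2\beta}$, and both tend to one as $\beta\to\frac12$. The factor $\rho$ is about $\beta/2$ for small $\beta$, and it always stays below $2-\sqrt3\approx0.268$. It cannot be improved.

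**Theorem 2** *Let $0<\beta<\frac12$, $0\le r<m$ and $N\ge6m^2$. Suppose that an $r$-pass algorithm with memory $s$ achieves*

$$\|x-a\|\le\tfrac12\rho^r\|x\|$$

*with probability at least $\frac23$ whenever the dictionary has $N$ atoms, $\mu_1(m)\le\beta$ and $\sigma=0$. Then $s\ge c_0N/(m^4\log N)$.*

Below this amount of memory, a guarantee $K\sigma+\varepsilon\|x\|$ requires at least $\min\{m,R-1\}$ passes, however large $K$ may be. The optimal number of passes is thus $(1+o(1))\min\{m,R\}$ as $\min\{m,R\}\to\infty$, and it is exactly $m$ when $\varepsilon=0$. In the worst case, no small-memory algorithm with a finite approximation factor can save even one of the passes used in [1].

The hard dictionaries are close to the example in [1], whose atoms are $\frac{\sqrt{35}}6\delta_k+\frac16\delta_{k+1}$. There $\beta=\sqrt{35}/18$, and $\rho=1/\sqrt{35}$ is the ratio of the two impulse heights. We will interleave many short chains of this kind at random.

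The hypothesis $\beta<\frac12$ also marks a real boundary.

**Theorem 3** *Let $m\ge2$ and $N\ge32m^3$. Suppose that an $r$-pass algorithm with memory $s$ achieves $\|x-a\|\le\frac12\|x\|$ with probability at least $\frac23$ whenever the dictionary has at most $N$ atoms, $\mu\le1/(2m-1)$ and $\sigma=0$. Then $rs\ge c_0N/(m\log N)$.*

These dictionaries have $\mu_1(m)\le\frac12+\frac1{4m-2}$. So the optimal rate does not deteriorate gradually. It tends to $2-\sqrt3$ as $\beta$ increases to $\frac12$, and just beyond that point no rate independent of $N$ is possible in small memory.

### 2.2. A structural lemma

Let $\Phi$ be the matrix of atoms and $G=\Phi^*\Phi$. For an index set $S$, let $\Phi_S$ be the corresponding submatrix, let $G_S=\Phi_S^*\Phi_S$, and let $P_S$ be the orthogonal projector onto the range of $\Phi_S$. We assume $\mu_1(m)\le\beta<\frac12$ in this section and the next.

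Averaging shows that $\mu_1(n)\le\beta n/m$ for $n\ge m$. A submatrix of $G-I$ with at most $n$ rows and $n$ columns has absolute row and column sums at most $\mu_1(n)$. The same number therefore bounds its operator norms on $\ell_1$, $\ell_2$ and $\ell_\infty$. If $\mu_1(|S|)\le\delta<1$, we obtain the approximate Parseval inequality of [1]:

$$(1-\delta)\|P_Sy\|^2\le\|\Phi_S^*y\|^2\le(1+\delta)\|P_Sy\|^2. \tag{1}$$

Write $a_{\rm opt}=\Phi b$, where $b$ is supported in a set $\Lambda$ of size $m$. By optimality, $e=x-\Phi b$ is orthogonal to the atoms in $\Lambda$. Set

$$\gamma=\tfrac12-\beta,\qquad q=1-\gamma=2\beta+\gamma,\qquad \operatorname{err}(c)=\|x-\Phi c\|.$$

If $c$ has at most $(1+\gamma)m$ nonzero entries, then the Gram matrix on $\operatorname{supp}c\cup\Lambda$ has eigenvalues at least $1-(2+\gamma)\beta\ge\gamma$. Hence

$$\|c-b\|\le(\operatorname{err}(c)+\sigma)/\sqrt\gamma. \tag{2}$$

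For any $c$, let $[c]_m$ retain its $m$ entries of largest magnitude. Since $\|[c]_m-b\|\le2\|c-b\|$,

$$\operatorname{err}([c]_m)\le\sigma+2\sqrt2\,\|c-b\|. \tag{3}$$

The next lemma isolates the part of the classical conjugate gradient analysis [16] that we need. It applies to residuals of arbitrary nested projections.

**Lemma 4** *Let $y_0,\dots,y_\ell$ satisfy $\langle y_i,y_j\rangle=\|y_j\|^2$ for $i\le j$. Suppose that there are weights $\omega_t>0$ and a number $\kappa>1$ such that, for all real $\alpha_t$,*

$$\kappa^{-1}\sum_t\omega_t\alpha_t^2\le\Big\|\sum_t\alpha_ty_t\Big\|^2\le\sum_t\omega_t\alpha_t^2 .$$

*Then*

$$\|y_\ell\|\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{\ell}\|y_0\|.$$

*Proof.* The vectors $y_t$ are linearly independent. On their span $V$, define a self-adjoint operator $M$ by $\langle y_i,My_j\rangle=\omega_i\mathbf 1_{i=j}$. Its spectrum lies in $[1,\kappa]$.

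For $j\le\ell$, let $V_j=\operatorname{span}\{y_i-y_{i+1}:i<j\}$. By the hypothesis and a dimension count, $V_j$ is the orthogonal complement of $y_j,\dots,y_\ell$ in $V$. Thus $My_i\in V_{i+1}$ for $i<\ell$, and consequently $MV_j\subset V_{j+1}$ for $j<\ell$. For $1\le j\le\ell$, it follows that $M^jy_0$ lies in $V_j$ and is orthogonal to $y_\ell$.

Every polynomial $p$ of degree at most $\ell$ with $p(0)=1$ therefore satisfies

$$\|y_\ell\|^2=\langle y_\ell,p(M)y_0\rangle\le\|y_\ell\|\,\|y_0\|\max_{[1,\kappa]}|p|.$$

Take $p$ to be the rescaled Chebyshev polynomial. □

When $\kappa=(1+\beta)/(1-\beta)$, the ratio in Lemma 4 equals $\rho$.

### 2.3. Analysis of the pursuit

The algorithm runs two procedures side by side. The *slow procedure* always converges geometrically. The *fast procedure* converges at rate $\rho$ whenever few optimal coefficients lie near the scale of the current error. There are only $m$ such coefficients, so the fast procedure can be obstructed at only a few scales.

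The slow procedure is soft thresholding with a decreasing threshold, as in [7, 8]. We split its error into two parts to avoid losing a factor $\sqrt m$.

**Lemma 5** *Given an $m$-term approximant with error $E$, one can use $t$ passes to find an $m$-term approximant with error at most $C\sigma+Cq^tE$.*

*Proof.* Assume $E>0$, and let $c^0$ be the given coefficient vector. Put

$$\Delta_i=2q^iE/\sqrt\gamma,\qquad \tau_i=\Delta_i/(\gamma\sqrt m).$$

To obtain $c^{i+1}$, soft-threshold $c^i+\Phi^*(x-\Phi c^i)$ at level $(\beta+\gamma)\tau_i$ and retain the $2m$ largest entries. This takes one pass. Return the best of $[c^0]_m,\dots,[c^t]_m$.

Let $i_*$ be the first index with $i_*=t$ or $\gamma\Delta_{i_*}<\sqrt2\sigma$. We claim that, for $i\le i_*$,

$$c^i-b=u^i+v^i,\qquad\|u^i\|_\infty\le\tau_i,\qquad\|v^i\|\le\Delta_i,$$

where $u^i$ is supported in $\Lambda$ and $v^i$ has at most $m$ nonzero entries outside $\Lambda$. For $i=0$, take $u^0=0$ and use (2) with $\sigma\le E$.

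Suppose that the claim holds for some $i<i_*$. The vector to be thresholded is $b+f+w$, where

$$f=(I-G)u^i,\qquad w=(I-G)v^i+\Phi^*e .$$

We have $\|f\|_\infty\le\beta\tau_i$. On any set of at most $2m$ indices, $w$ has norm at most $2\beta\Delta_i+\sqrt2\sigma\le\Delta_{i+1}$.

An index $\lambda\notin\Lambda$ survives the threshold only if $|w_\lambda|>\gamma\tau_i=\Delta_i/\sqrt m$. Fewer than $m$ indices can do so, and so the truncation to $2m$ entries has no effect. Moreover, $|c^{i+1}_\lambda|\le|w_\lambda|$ outside $\Lambda$. Define $v^{i+1}$ to equal $w$ on $\Lambda$ and $c^{i+1}$ elsewhere. Then $\|v^{i+1}\|\le\Delta_{i+1}$. The remaining error is supported in $\Lambda$, with entries at most $\beta\tau_i+(\beta+\gamma)\tau_i=\tau_{i+1}$. This proves the claim.

Finally, $\|c^{i_*}-b\|\le(1+1/\gamma)\Delta_{i_*}\le C\sigma+Cq^tE$, and (3) applies. □

The fast procedure is OMP with several atoms selected at each step [17]. It has a length $\ell$, with $\ell^2\le m$, and uses batches of size $J=\lfloor m/\ell^2\rfloor$. It starts from a set $S_0$ with $|S_0|\le m$. For $t=0,\dots,\ell-1$, it uses one pass to find the set $\Gamma_t$ of $J$ indices outside $S_t$ with the largest values of $|\langle x-P_{S_t}x,\varphi_\lambda\rangle|$. It then puts $S_{t+1}=S_t\cup\Gamma_t$. If fewer than $J$ atoms remain, it takes them all.

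**Lemma 6** *Let $\ell$ exceed a constant depending on $\beta$, and put $k=m/\ell^6$. Suppose that $x$ is within distance $\nu$ of the span of the atoms in $S_0\cup T$, for some set $T$ with $|T|\le k$. Then*

$$\|x-P_{S_\ell}x\|\le C\rho^\ell\|x-P_{S_0}x\|+(\ell^2+1)\nu .$$

*Proof.* We may assume that all batches are full, since otherwise the dictionary is exhausted. Put $U=S_\ell\cup T$. Then $|U|\le(1+2/\ell)m$, so

$$\mu_1(|U|)\le\delta:=(1+2/\ell)\beta\le\tfrac12 .$$

Let $y_t=(P_U-P_{S_t})x$. The projections are nested, so $\langle y_i,y_j\rangle=\|y_j\|^2$ for $i\le j$. Also,

$$\|y_t\|\le\|x-P_{S_t}x\|\le\|y_t\|+\nu.$$

If $\|y_\ell\|\le\ell^2\nu$, we are done. Otherwise $\nu<\ell^{-2}\|y_t\|$ for every $t$.

Consider the correlation vectors

$$g_t=\Phi_U^*y_t=\Phi_U^*(x-P_{S_t}x).$$

The vector $g_t$ vanishes on $S_t$. For $t<\ell$, write $g_t=h_t+w_t$, where $h_t$ is its restriction to $\Gamma_t$. Put $h_\ell=g_\ell$ and $w_\ell=0$. The vectors $h_t$ have disjoint supports. We show that the vectors $w_t$ are negligible.

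Fix $t<\ell$. Write $x=x'+x''$, with $x'$ in the span of $S_0\cup T$ and $\|x''\|\le\nu$. The vector $z=(I-P_{S_t})x'$ equals $y_t-(P_U-P_{S_t})x''$, so $\|z\|\le2\|y_t\|$. It has an expansion $z=\Phi_{S_t\cup T}\,c$.

The vector $G_{S_t\cup T}\,c=\Phi_{S_t\cup T}^*z$ vanishes on $S_t$, and hence has at most $k$ nonzero entries. Its Euclidean norm is at most $\sqrt2\|z\|$. The $\ell_1$ operator bound now gives

$$\|c\|_1\le\frac{\|G_{S_t\cup T}\,c\|_1}{1-\delta}\le2\sqrt{2k}\,\|z\| .$$

Thus $c$ has small $\ell_1$ norm, although it may involve more than $m$ atoms. Since $x-P_{S_t}x=z+(I-P_{S_t})x''$ and $k\le2J/\ell^4$,

$$\|h_t\|_1\le(1+\delta)\|c\|_1+\sqrt{2J}\,\nu\le C\sqrt J\,\ell^{-2}\|y_t\|.$$

By the greedy choice of $\Gamma_t$, each entry of $w_t$ has magnitude at most $\|h_t\|_1/J$. There are at most $(\ell+1)J$ nonzero entries, so $\|w_t\|\le C\ell^{-3/2}\|y_t\|$. Meanwhile, (1) gives $\|g_t\|\ge\|y_t\|/\sqrt2$. For large $\ell$, we conclude that $h_t\neq0$ and

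$$\|w_t\|\le C\ell^{-3/2}\|h_t\|\qquad(0\le t\le\ell).$$

For any scalars $\alpha_t$, the Cauchy–Schwarz inequality and the orthogonality of the $h_t$ yield

$$\Big(1-\frac C\ell\Big)\sum_t\alpha_t^2\|h_t\|^2\le\Big\|\sum_t\alpha_tg_t\Big\|^2\le\Big(1+\frac C\ell\Big)\sum_t\alpha_t^2\|h_t\|^2 .$$

Apply (1) to $\sum_t\alpha_ty_t$. The hypothesis of Lemma 4 follows, with $\omega_t$ proportional to $\|h_t\|^2$ and

$$\kappa=\frac{1+\beta}{1-\beta}\Big(1+\frac C\ell\Big).$$

Therefore $\|y_\ell\|\le2\rho^\ell(1+C/\ell)^\ell\|y_0\|\le C\rho^\ell\|y_0\|$. □

The fast procedure ends by retaining the $m$ largest coefficients of $P_{S_\ell}x$. For $\ell\ge1/\gamma$, inequalities (2) and (3) show that its final error is at most

$$C\big(\rho^\ell\|x-P_{S_0}x\|+\ell^2\nu+\sigma\big). \tag{4}$$

*Proof of Theorem 1.* We give one schedule for each term of the minimum. The algorithm uses the shorter schedule.

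**A schedule with $m$ passes.** Run OMP, obtaining $a_0=0,a_1,\dots,a_m$. For each $j\ge1$ with $2^j\le m$, also run the slow procedure for $2^{j-1}$ passes, starting from $a_{m-2^j}$. These runs occupy disjoint intervals of the same $m$ passes. Return the best of their outputs and $a_m$.

Let $K$ be the number of initial OMP steps that select atoms in $\Lambda$. If $K=m$, then $a_m=a_{\rm opt}$. Otherwise we argue as in [3]. Write $a_{\rm opt}-a_K=\Phi_\Lambda c$ and $g=G_\Lambda c=\Phi_\Lambda^*(x-a_K)$. The next atom lies outside $\Lambda$, so

$$\|g\|_\infty\le\beta\|c\|_\infty+\sigma\le\frac\beta{1-\beta}\|g\|_\infty+\sigma .$$

Thus $\|g\|_\infty\le C\sigma$. As $g$ has at most $m-K$ nonzero entries, (1) gives

$$\|x-a_K\|\le C\sqrt{m-K}\,\sigma.$$

The later OMP iterates obey the same bound, which settles the case $m-K=1$. If $m-K\ge2$, choose $j$ with $2^j\le m-K<2^{j+1}$. By Lemma 5, the corresponding slow run has error at most

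$$C\sigma+Cq^{2^{j-1}}2^{j/2}\sigma\le C\sigma .$$

**A schedule with $R+C(1+R^{7/8})$ passes.** We may assume $R<m$. If $R$ is bounded by a constant depending on $\beta$, Lemma 5 started from zero suffices. Otherwise put $\ell=\lfloor R^{1/8}\rfloor$, which we may take to be large.

Start from zero and divide the passes into *epochs* of length $\ell$. In each epoch, run both procedures from the current $m$-term approximant, using its support as $S_0$. Keep the best of that approximant and the two outputs. Let $E_i$ be the error at the start of epoch $i$, and put $Q=\ell^2\rho^{-\ell}$.

Call epoch $i$ *early* if $E_i>Q\sigma$. The errors never increase, so the early epochs form an initial segment. Since $\rho<q$, Lemma 5 shows that every early epoch satisfies

$$E_{i+1}\le C(Q^{-1}+q^\ell)E_i\le q^{\ell/2}E_i. \tag{5}$$

Call an early epoch *crowded* if more than $k/2$ entries of $b$ have magnitudes in

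$$I_i=\left(\frac{E_i}{Q\sqrt m},\ \frac{QE_i}{\sqrt m}\right].$$

We have $\log Q\le C\ell$. By (5), any given number belongs to at most $C$ of these intervals. Hence there are at most $Cm/k=C\ell^6$ crowded epochs.

Now consider an early epoch that is not crowded. By (2), the restriction of $b$ to the complement of $S_0$ has norm at most $CE_i$. At most $Cm/Q^2\le k/2$ of its entries can exceed $QE_i/\sqrt m$ in magnitude. Consequently,

$$T=\{\lambda\notin S_0:\ |b_\lambda|>E_i/(Q\sqrt m)\}$$

has at most $k$ elements. The entries of $b$ outside $S_0\cup T$ have total norm at most $E_i/Q$. Lemma 6 therefore applies with $\nu=\sigma+\sqrt2E_i/Q\le3E_i/Q$, and (4) gives

$$E_{i+1}\le C\rho^\ell E_i\le\rho^{\ell-C'}E_i,$$

where $C'$ depends only on $\beta$.

After $\lceil R/(\ell-C')\rceil+C\ell^6$ epochs, the error is thus at most $\max\{\varepsilon\|x\|,Q\sigma\}$. In every epoch, Lemma 5 also gives $E_{i+1}\le C\sigma+q^{\ell/2}E_i$. A constant number of further epochs therefore reduces an error of $Q\sigma$ to $C\sigma$. The total number of passes is at most

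$$R+C(R/\ell+\ell^7)\le R+CR^{7/8}.$$

Neither schedule needs to know $\sigma$, and each holds $O(m)$ atoms and coefficients at a time. □

### 2.4. Lower bounds

To control the Babel function, we must chase pointers through permutations, so that different chains never meet. We require the permanent inequality of Carlen, Lieb and Loss [18]. For a uniform permutation $\pi$ of $[n]$ and nonnegative functions $f_z$ on $[n]$, it states that

$$\mathbb E\prod_{z=1}^nf_z(\pi(z))\le\prod_{z=1}^n\Big(\frac1n\sum_{w=1}^nf_z(w)^2\Big)^{1/2}.$$

Let $A$ be a nonempty set of permutations, and let $p_z$ be the law of $\pi(z)$ when $\pi$ is uniform on $A$. Taking $f_z=\sqrt{np_z}$, restricting the expectation to $A$, and applying Jensen's inequality gives the entropy form

$$\sum_z\mathrm{KL}(p_z\,\|\,\text{uniform})\le2\ln(n!/|A|).$$

Write $\operatorname{tv}(p)$ for the total variation distance from $p$ to the uniform law. Pinsker's inequality yields

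$$\frac1n\sum_z\operatorname{tv}(p_z)\le\sqrt{\frac{\ln(n!/|A|)}n}. \tag{6}$$

The next proof follows the round-by-round method of Nisan and Wigderson [13].

**Lemma 7** *Let $\pi_1,\dots,\pi_{r+1}$ be independent uniform permutations of $[n]$. Put $z_0=1$ and $z_j=\pi_j(z_{j-1})$. An algorithm reads $\pi_{r+1},\dots,\pi_1$ in this order, $r$ times, carrying at most $B$ bits after each permutation. It then lists at most $m$ elements of $[n]$. The list contains $z_{r+1}$ with probability at most*

$$\frac mn+r\sqrt{\frac{2rB}n}.$$

*Proof.* By averaging, we may fix the algorithm's random bits. Let $F_t$ consist of $z_1,\dots,z_t$ and the states after each permutation in the first $t$ passes. Specifying $F_t$ imposes a separate condition on each permutation. Given $F_t$, the permutations are therefore independent, and each is uniform on some set. Define

$$\eta_t=\mathbb E\operatorname{tv}\big(\text{law of }z_{t+1}\text{ given }F_t\big),$$

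so that $\eta_0=0$.

Fix $t<r$. Let $F'$ consist of $F_t$ and the states in pass $t+1$ up to the end of $\pi_{t+2}$. Passing from $F_t$ to $F'$ adds no condition on $\pi_{t+1}$, so it does not change the conditional law of $z_{t+1}$. Passing from $F'$ to $F_{t+1}$ adds no condition on $\pi_{t+2}$. If $p_z$ is the law of $\pi_{t+2}(z)$ given $F'$, it follows that

$$\eta_{t+1}=\mathbb E\operatorname{tv}(p_{z_{t+1}})\le\eta_t+\mathbb E\,\frac1n\sum_z\operatorname{tv}(p_z).$$

Given $F'$, the permutation $\pi_{t+2}$ is uniform on a set $A$. This set depends only on the list $Y$ of states immediately before and after the readings of $\pi_{t+2}$ so far. There are at most $2r$ such states. In terms of mutual information,

$$\mathbb E\ln(n!/|A|)=I(\pi_{t+2};F')=I(\pi_{t+2};Y)\le2rB .$$

By (6) and concavity, $\eta_{t+1}\le\eta_t+\sqrt{2rB/n}$. The output is determined by $F_r$, so it contains $z_{r+1}$ with probability at most $m/n+\eta_r$. □

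*Proof of Theorem 2.* Note that $\beta/2=\rho/(1+\rho^2)$. The numbers

$$D_i=\frac{1-\rho^{2i+2}}{(1-\rho^2)(1+\rho^2)^i}$$

satisfy $D_0=D_1=1$ and $D_{i+1}=D_i-\frac{\beta^2}4D_{i-1}$. For $1\le j\le r+1$, define $\theta_j\in[0,\pi/2)$ by $\cos^2\theta_j=D_{r+2-j}/D_{r+1-j}$. Then

$$\theta_{r+1}=0,\qquad\sin\theta_j\cos\theta_{j+1}=\beta/2\quad(j\le r).$$

Put $n=\lfloor N/(r+1)\rfloor\ge6m$, and take orthonormal impulses $\delta_{j,z}$ for $1\le j\le r+1$ and $z\in[n]$. Given permutations as in Lemma 7, define

$$\varphi_{j,\pi_j(z)}=\cos\theta_j\,\delta_{j,z}-\sin\theta_j\,\delta_{j+1,\pi_j(z)}.$$

The second term is absent when $j=r+1$. Add fixed orthogonal impulses to bring the number of atoms to $N$.

The atoms form disjoint chains. Neighbors in a chain have inner product $-\beta/2$, and all other pairs are orthogonal. Thus $\mu_1(m)\le\beta$ and $G\succeq(1-\beta)I$. In particular, the dictionary is a basis of $\mathbb R^N$. Present its layers in the order $j=r+1,\dots,1$, each sorted by index.

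Take $x=\delta_{1,1}$. It has the exact representation

$$x=\sum_{j=1}^{r+1}c_j\varphi_{j,z_j},\qquad c_1=\frac1{\cos\theta_1},\qquad c_{j+1}=\frac{\beta\,c_j}{2\cos^2\theta_{j+1}} .$$

Since $r+1\le m$, we have $\sigma=0$. The product telescopes to give

$$c_{r+1}\ge\frac{(\beta/2)^r}{D_r}\ge(1-\rho^2)\rho^r .$$

Any approximant that omits the index $(r+1,z_{r+1})$ therefore has error at least

$$\sqrt{1-\beta}\,(1-\rho^2)\rho^r>\tfrac12\rho^r.$$

A successful algorithm must list $z_{r+1}$. Across this family there are at most $N^2$ possible pairs $(\lambda,\varphi_\lambda)$, so its state can be encoded in $B=O(s\log N)$ bits. Lemma 7 forces $r\sqrt{2rB/n}\ge\frac12$. This is impossible for $r=0$, and otherwise it gives $B\ge n/(8r^3)\ge c_0N/m^4$. □

For the last theorem we use set disjointness. Two players hold subsets $X,Y$ of $[n]$. Deciding whether the sets meet, with error probability at most $\frac13$, requires $\Omega(n)$ bits of communication [19]. The geometry extends the familiar failure of uniqueness at $\mu=1/(2m-1)$; see [6].

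*Proof of Theorem 3.* Put $\mu=1/(2m-1)$. Let $d$ be the largest power of two not exceeding $N/2$, so that $d\ge8m^3$. Put $n=\lfloor(d-1)/m\rfloor$.

Let $x$ be the first coordinate vector of $\mathbb R^d$, and choose $n$ disjoint groups of $m$ other coordinates. In group $z$, take unit vectors $v_{z,1},\dots,v_{z,m}$ that form a regular simplex centered at zero. Define

$$\varphi_{z,i}=\sqrt\mu\,x+\sqrt{1-\mu}\,v_{z,i}.$$

Distinct atoms have inner product $-\mu$ within a group and $\mu$ between groups.

The first player contributes the atoms with $z\in X$ and $i\le m/2$. The second contributes those with $z\in Y$ and $i>m/2$, together with the orthonormal Walsh basis, which ensures spanning. An inner product between a Walsh vector and $\varphi_{z,i}$ has magnitude at most $\sqrt{(m+1)/d}\le\mu$. The dictionary thus has at most $N$ atoms and coherence at most $\mu$. If $z\in X\cap Y$, then $\sum_i\varphi_{z,i}=m\sqrt\mu\,x$, so $\sigma=0$.

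Consider an $m$-term approximant that uses at most one player's atoms in each group. It uses at most $\lceil m/2\rceil\le2m/3$ atoms per group. Let $y=x-\sum c_{z,i}\varphi_{z,i}$ be its residual before the Walsh terms are subtracted, and put $u=\sqrt\mu\sum c_{z,i}$. Two applications of Cauchy–Schwarz give

$$\begin{aligned}\|y\|^2&=(1-u)^2+2\mu\sum_z\Big[m\sum_ic_{z,i}^2-\Big(\sum_ic_{z,i}\Big)^2\Big]\\&\ge(1-u)^2+\tfrac23\mu m\sum_{z,i}c_{z,i}^2\ \ge\ (1-u)^2+\tfrac23u^2\ \ge\ \tfrac25 .\end{aligned}$$

The vector $y$ has at most $m^2+1$ nonzero coordinates. Any $m$ Walsh vectors capture at most the fraction $m(m^2+1)/d\le\frac14$ of its energy. The squared error of the approximant is therefore at least $\frac3{10}>\frac14$.

It follows that a successful output uses both halves of some group, and every such group lies in $X\cap Y$. The players simulate the algorithm by exchanging its state, at a cost of $O(rs\log N)$ bits. If the output names both halves of a group, they check whether that group belongs to both sets. They never accept disjoint sets, and they accept intersecting sets with probability at least $\frac23$. Hence $rs\log N=\Omega(n)=\Omega(N/m)$. □

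### 2.5. Implementation

In each pass, the algorithm of Theorem 1 correlates the incoming atoms with at most two residuals and keeps the $O(m)$ best candidates. All projections involve $O(m)$ atoms. The coefficients can be recomputed from $x$ and the atoms held at the ends of earlier passes. There are at most $m$ passes, so the algorithm fits the model of Section 2.1 with $s=O(m^2)$.

The implementation proposed in [1] reaches the dictionary through a nearest-neighbor structure. Consider the more general query that supplies a vector, a set of excluded indices and a number $j$, and receives the $j$ remaining atoms with the largest absolute inner products. One pass answers a whole round of such queries. Conversely, each pass of our algorithm needs only two of them. Theorems 1 and 2 therefore also determine, to first order, the number of adaptive query rounds, provided that $o(N/(m^4\log N))$ atoms are returned in total. They do not bound data structures with arbitrary preprocessing.

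The lower bound does not depend on the dimension being as large as $N$. For $m\ge2$, run the construction of Theorem 2 with $\beta'=(1-1/m)\beta$. Replace the impulses by fixed unit vectors whose inner products have magnitude at most $\xi=c_0\beta/m^2$, and renormalize the atoms. Random sign vectors provide such a family in dimension $O(\xi^{-2}\log N)$.

This replacement preserves the exact representation. It changes the Babel function by $O(m\xi)$, so that $\mu_1(m)\le\beta$ when $c_0$ is small. Each residual involves at most $2m+1$ impulses, so its norm changes by a factor $1+O(m\xi)$. Finally, $\rho(\beta')\ge(1-1/m)^2\rho(\beta)$, which costs at most a factor $e^2$ over $r<m$ steps. Theorem 2 thus holds in dimension $O(\beta^{-2}m^4\log N)$, with $\frac1{16}$ in place of $\frac12$ in the error bound.

We have not determined the second-order term in the number of passes, which lies between $-1$ and $O(R^{7/8})$ when $1\le R\le m$. The endpoint $\beta=\frac12$ and dictionaries presented in random order also remain open.
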